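\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\lcm}{lcm}

\title{Index Coding on Kneser and Hamming Distance Graphs, and Equality in the Product Bound for Complementary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the index coding broadcast rate of the Kneser graph $K(n,k)$ is exactly $\binom{n-1}{k-1}$ whenever $n\ge 92k$, and is within a factor $1+O(n^{-0.475})$ of this value for all $n\ge 2k$. Clique covers reach this value only if $k$ divides $n$. For the graph on $\{0,1\}^m$ joining words at distance at least $2\rho+1\le m$, we show that the broadcast rate is the volume of a Hamming ball of radius $\rho$, provided that $m-2\rho-1$ does not divide $4\lcm(1,\dots,\rho)$. Here clique covers reach this value only if a perfect code exists. Our codes address a question of Bhavana and Krishnan, who proved that the vector linear rates of a graph and its complement multiply to at least the number of vertices, and asked for more graphs meeting this bound. For $n\ge 18pk$, the graph $K(n,k)$ meets it in characteristic $p$ if and only if $p\nmid k$ or $p\mid n$. In every positive characteristic, the bound is asymptotically sharp at every real rate $x\ge 2$.
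\end{abstract}

\section{Introduction}
\label{sec1}
In index coding \cite{BK}, a server broadcasts to $N$ receivers, each of which wants one message and already holds some of the others. A symmetric pattern of side information is described by an undirected graph $G$, and the least number of transmitted symbols per message symbol is the broadcast rate $\beta(G)$. It lies between the independence number $\alpha(G)$ and the fractional clique cover number $\chi_f(\overline G)$ \cite{YBJ,BKL}.

The classical families with known broadcast rate include perfect graphs, cycles and their complements, and certain circulant graphs \cite{YBJ,BKL,MCJ}. Bhavana and Krishnan \cite{BhK} added the complements of circular perfect graphs. On these families a fractional clique cover is optimal, so the work lies in the converse.

The paper \cite{BhK} also asks what the rate of a graph says about the rate of its complement. It proves that the two vector linear rates, over a common field, have product at least $N$, and proposes finding more graphs for which equality holds. Clique covers are of limited use here. If $G$ has rate at most $x$, then the cliques of $\overline G$ have at most $\lfloor x\rfloor$ vertices, so a fractional clique cover of $\overline G$ costs at least $N/\lfloor x\rfloor$. The product bound allows $N/x$. Equality at a non-integer rate therefore requires other codes, and they must be exactly optimal.

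This paper constructs such codes. Section \ref{sec2} fixes the definitions. Our first contribution (Section \ref{sec3}) concerns the Kneser graph $K(n,k)$, whose complement has rate $n/k$. We prove that
\[
\beta(K(n,k))=\binom{n-1}{k-1}\qquad\text{for all } n\ge 92k .
\]
The constant $92$ can be replaced by $13$ when $k$ is large, and the formula holds up to a factor $1+O(n^{-0.475})$ for all $n\ge 2k$. The right-hand side is the independence number \cite{EKR}. Thus coding removes the divisibility condition $k\mid n$ that clique covers need.

Our second contribution (Section \ref{sec4}) concerns the graph $H(m,d)$ whose cliques are the binary codes of length $m$ and minimum distance at least $d$. We find its broadcast rate exactly under an arithmetic condition on $m-d$, which for each $d$ excludes only finitely many $m$. We find it asymptotically whenever $d/m$ is bounded away from $1$. Clique covers can be worse by a power of $N$.

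Our third contribution (Section \ref{sec5}) concerns the product bound. For $n\ge18pk$ we determine exactly which Kneser graphs meet it in characteristic $p$. We also show that, in each positive characteristic and for each real $x\ge2$, the value $N/x$ is asymptotically the best possible lower bound on the linear rate of $\overline G$ among graphs $G$ of linear rate at most $x$.

The closest earlier work is as follows. Our scalar codes use matrices of the Ray-Chaudhuri--Wilson and Frankl--Wilson type \cite{RW,FW}. Such matrices were applied to index coding in \cite{LS} and to generalized Kneser graphs in \cite{Hav}. The usual degree count gives length $\binom n{k-1}$ for $K(n,k)$, which never beats the fractional clique cover. For $H(m,d)$ it comes within a factor $2$ of the independence number, which was found by Kleitman \cite{Kle} (see \cite{HKP} for algebraic approaches). The new observation is that the rank falls to the independence number modulo suitable primes.

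For Kneser graphs the case $k=2$ has precedents. The relevant $p$-ranks are those of triangular graphs \cite{BvE}. Over the complex numbers, the quantum perfect matchings of $K_n$ for odd $n\ge7$ \cite{CMNR} and the Kochen--Specker set of \cite{Lis} are the case $k=2$ of the structures behind our vector codes.

\textit{Notations and Terminology}: Graphs are finite, simple and undirected. We write $N$ for the number of vertices of the graph at hand, and $[n]=\{1,\dots,n\}$. The letter $p$ denotes a prime and $\nu_p$ the $p$-adic valuation. A rational $z$ is \emph{$p$-integral} if $\nu_p(z)\ge0$. For an integer $j\ge0$ we put $\binom zj=z(z-1)\cdots(z-j+1)/j!$, and $\binom zj=0$ for $j<0$. The least common multiple of the empty set is $1$.

\section{Definitions}
\label{sec2}
The index coding problem on $G$ has a message $x_v\in\Sigma^t$ and a receiver for each vertex $v$, where $\Sigma$ is a finite alphabet with at least two letters. Receiver $v$ wants $x_v$ and holds the messages of the neighbours of $v$. An \emph{index code} of length $l$ maps the messages to a word in $\Sigma^l$ from which every receiver can decode. Its \emph{rate} is $l/t$, and the \emph{broadcast rate} $\beta(G)$ is the infimum of all rates. This does not depend on $\Sigma$, because long blocks can be rewritten in another alphabet with negligible loss.

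Let $\lambda_p(G)$ be the infimum of the rates of linear codes over $\F_p$. Finite extensions of $\F_p$ give the same value, since a linear code over an extension is also $\F_p$-linear. The standard bounds \cite{YBJ,BKL} are
\begin{equation}
\label{sandwich}
\alpha(G)\le\beta(G)\le\lambda_p(G)\le\chi_f(\overline G).
\end{equation}
The product bound \cite[Theorem 2]{BhK} states that
\begin{equation}
\label{product}
\lambda_p(G)\,\lambda_p(\overline G)\ge N .
\end{equation}
It is closely related to the multiplicativity of the fractional Haemers bound \cite{BC}. The two characteristics must agree: by \cite{LS}, the bound fails for different characteristics, and hence for $\beta$.

We use the usual description of linear codes \cite{YBJ,MCJ}.

\begin{lemma}
\label{linear}
Let $B_v$, $v\in V(G)$, be $l\times t$ matrices over a field. The map $x\mapsto\sum_vB_vx_v$ is an index code if and only if there are $t\times l$ matrices $D_v$ with $D_vB_v=I$ for all $v$, and $D_uB_v=0$ for all distinct non-adjacent $u,v$.
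\end{lemma}

A matrix $M$ \emph{fits} $G$ if its diagonal entries are $1$ and $M(u,v)=0$ for distinct non-adjacent $u,v$. Factoring such a matrix of rank $l$ gives a \emph{scalar} code, one with $t=1$, of length $l$.

We shall reduce $p$-integral matrices modulo $p$. This cannot increase the rank. We also need the following fact.

\begin{lemma}
\label{binom}
If $z$ is $p$-integral, then so is every $\binom zj$. If $\nu_p(z)\ge s\ge0$, then $\binom zj\equiv0\pmod p$ for $0<j<p^s$.
\end{lemma}
\begin{IEEEproof}
The polynomial $\binom zj$ is $p$-adically continuous and takes integer values on the integers, which are dense among the $p$-integral numbers. For the second claim, use $\binom zj=\frac zj\binom{z-1}{j-1}$ and $\nu_p(j)<s$.
\end{IEEEproof}

\section{The Broadcast Rate of Kneser Graphs}
\label{sec3}
The vertices of the Kneser graph $K(n,k)$ are the $k$-subsets of $[n]$, and two of them are adjacent if they are disjoint. For this graph we write
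\[
N=\binom nk,\qquad a=\binom{n-1}{k-1}=\frac knN .
\]
The sets containing a fixed point are independent, so $\beta(K(n,k))\ge a$. The largest cliques have $\lfloor n/k\rfloor$ vertices, so by symmetry the best fractional clique cover has rate $N/\lfloor n/k\rfloor$. The rate of the complement follows at once from \cite{BhK}.

\begin{lemma}
\label{complement}
For $n\ge2k$ and every $p$, we have $\beta(\overline{K(n,k)})=\lambda_p(\overline{K(n,k)})=n/k$.
\end{lemma}
\begin{IEEEproof}
The $n$ cyclic intervals of length $k$ induce the circular clique $K_{n/k}$ in $K(n,k)$. By \cite[Lemma 3]{BhK}, the broadcast rate of a graph is at least the circular clique number of its complement. This gives the lower bound. For the upper bound, give weight $1/k$ to each of the $n$ independent sets $\{S: i\in S\}$. This shows $\chi_f(K(n,k))\le n/k$, and (\ref{sandwich}) applies.
\end{IEEEproof}

We now give two constructions for $K(n,k)$ itself, and then combine them in Theorem \ref{main}.

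\subsection{Scalar codes}
The graph $K(2k,k)$ is a perfect matching and has an obvious code of length $a$. The idea is that this code survives modulo $p$ when $n$ is $p$-adically close to $2k$. The following standard estimate \cite{RW} controls the error.

\begin{lemma}
\label{poly}
Let $f$ be a rational polynomial of degree at most $e$, where $0\le e\le k$. The matrix $f(|S\cap T|)$, indexed by the $k$-subsets of an $n'$-set, has rational rank at most $\binom{n'}e$.
\end{lemma}
\begin{IEEEproof}
Write $f(i)$ as a combination of the $\binom ij$ with $j\le e$. Each row is then a combination of the functions $T\mapsto\mathbf 1[X\subseteq T]$ with $|X|=j\le e$. Moreover,
\[
\binom{k-j}{e-j}\mathbf 1[X\subseteq T]=\sum_{Y\supseteq X,\ |Y|=e}\mathbf 1[Y\subseteq T],
\]
so the rows lie in the span of $\binom{n'}{e}$ functions.
\end{IEEEproof}

\begin{theorem}
\label{scalar}
Let $r=n-2k\ge0$, and let $Q=p^s$ divide $r$. Then $K(n,k)$ has a scalar code over $\F_p$ of length at most
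\[
a+\binom{n-1}{k-1-Q}\le\bigl(1+e^{-Qr/n}\bigr)a .
\]
In particular, if $Q\ge k$, then $\beta(K(n,k))=\lambda_p(K(n,k))=a$.
\end{theorem}
\begin{IEEEproof}
Put $M(S,T)=\binom{|S\cap T|-1}{k-1}$. This is $1$ if $S=T$, is $(-1)^{k-1}$ if $S\cap T=\emptyset$, and is $0$ otherwise. So $M$ fits $K(n,k)$.

The sets containing the point $n$ index an identity block of order $a$. Over any field, the rank of $M$ is therefore $a$ plus the rank of the Schur complement
\[
M'(S,T)=M(S,T)-\sum_{C\ni n}M(S,C)M(C,T),
\]
indexed by the $k$-sets $S,T\subseteq[n-1]$. The sum counts the $k$-sets $C\ni n$ disjoint from $S\cup T$. With $i=|S\cap T|$, there are $\binom{r+i-1}{k-1}$ of these. Vandermonde's identity gives
\begin{align*}
M'(S,T)&=\binom{i-1}{k-1}-\binom{r+i-1}{k-1}\\
&=-\sum_{j=1}^{k-1}\binom rj\binom{i-1}{k-1-j}.
\end{align*}
By Lemma \ref{binom}, the terms with $j<Q$ vanish modulo $p$. If $Q\ge k$, nothing remains. Otherwise the remaining terms form an integer-valued polynomial in $i$ of degree at most $k-1-Q$, and Lemma \ref{poly} bounds its rank by $\binom{n-1}{k-1-Q}$.

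Finally, for $1\le j\le k-1$,
\[
\binom{n-1}{j-1}\Big/\binom{n-1}{j}=\frac j{n-j}\le\frac k{n-k}\le e^{-r/n}.
\]
Applying this $Q$ times gives the second estimate.
\end{IEEEproof}

\begin{example*}
A fractional clique cover of $K(7,2)$ has rate at least $7$. Over $\F_3$, put $z_i=\sum_{S\ni i}x_S+\sum_Sx_S$. Then $z_1+\dots+z_7=0$, so six symbols convey all the $z_i$. Receiver $\{i,j\}$ decodes from $z_i+z_j=x_{\{i,j\}}-\sum_{S\cap\{i,j\}=\emptyset}x_S$.
\end{example*}

\subsection{Vector codes}
Theorem \ref{scalar} gives the exact rate only when $n-2k$ has a large prime power divisor. Our second construction has no such requirement.

Let $W$ be a finite-dimensional space over $\F_p$. A vector $v$ and a functional $\phi$ with $\phi(v)=1$ define the rank-one idempotent $v\otimes\phi:w\mapsto\phi(w)v$. A \emph{frame} is a set $\{v_i\otimes\phi_i\}$, where $(v_i)$ and $(\phi_i)$ are dual bases. Consider the free $\Z/k\Z$-module with one generator $[P]$ for each rank-one idempotent $P$. The \emph{content} of a list of frames is the sum of $[P]$ over all members of all frames in the list. Thus the content is zero exactly when each idempotent occurs a multiple of $k$ times.

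\begin{lemma}
\label{frames}
If a nonzero space $W$ over $\F_p$ has a list of $n$ frames with content zero, then $K(n,k)$ has a linear code over $\F_p$ of rate $a$.
\end{lemma}
\begin{IEEEproof}
For each idempotent $P=v_P\otimes\phi_P$, partition the set of positions of the frames containing $P$ into $k$-sets. This yields $(n/k)\dim W$ pairs $(P,S)$, with $S$ a $k$-subset of $[n]$. Suppose $(P,S)\ne(P',S')$ and $S\cap S'\ne\emptyset$. Then $P$ and $P'$ are distinct members of a common frame, so $\phi_P(v_{P'})=0$.

Assign to each pair $(P,S)$ a new symbol $x_{P,S}$ of the message $x_S$, and broadcast the vector $\sum x_{P,S}\,v_P\in W$. Applying $\phi_P$ gives $x_{P,S}$ plus a combination of symbols $x_{P',S'}$ with $S'\cap S=\emptyset$. Receiver $S$ knows all of the latter.

Repeat this with new symbols for each of the $n!$ orderings of the list. By symmetry all $N$ messages then have the same length. The rate is $N\dim W/((n/k)\dim W)=a$.
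\end{IEEEproof}

The next lemma moves content from one idempotent to another, using a number of frames that does not depend on the amount moved. It relies on the fact that a line in $\F_p^2$ closes up after $p$ steps. It is in the spirit of Gleason-type theorems over finite fields \cite{Mus}.

\begin{lemma}
\label{move}
Let $e_1,e_2,e_3$ be a basis of a space $U$ over $\F_p$, and put $E_i=e_i\otimes e_i^*$. For every $c\in\Z/k\Z$, there is a list of exactly $6pk$ frames of $U$ with content $cp\,([E_2]-[E_1])$.
\end{lemma}
\begin{IEEEproof}
In the chain
\[
e_1\otimes e_1^*,\quad e_1\otimes(e_1^*+e_2^*),\quad e_2\otimes(e_1^*+e_2^*),\quad e_2\otimes e_2^*,
\]
consecutive idempotents $P,P'$ share their vector or their functional. It suffices to find, for each of the three steps, $2pk$ frames with content $cp\,([P']-[P])$. Exchanging $U$ with its dual preserves frames. So we may assume that $P=v\otimes\phi$ and $P'=v\otimes(\phi+f)$, where $f\ne0$ and $f(v)=0$.

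For a functional $h$ with $h(v)=0$, write $P_h=v\otimes(\phi+h)$. Let $g$ be a functional with $g(v)=0$ that is not a multiple of $f$. Then $(\phi,f,g)$ is a basis of $U^*$, and its dual basis has the form $(v,y,z)$. For $i,j\in\{0,1\}$, the bases
\[
(v,\ y-iv,\ z-jv)\quad\text{and}\quad(\phi+if+jg,\ f,\ g)
\]
are dual. Call the resulting frame $F_{ij}$. Its first member is $P_{if+jg}$, its second does not depend on $j$, and its third does not depend on $i$.

Represent $c$ by an integer with $0\le c<k$. Take $c$ copies of each of $F_{10},F_{01}$, and $k-c$ copies of each of $F_{00},F_{11}$. The second and third members contribute zero modulo $k$. Hence these $2k$ frames have content
\[
c\,\bigl([P_f]-[P_0]+[P_g]-[P_{g+f}]\bigr).
\]
Do this for each of $g,\,g+f,\dots,g+(p-1)f$ in place of $g$. The last two terms cancel cyclically. We obtain $2pk$ frames with content $cp\,([P_f]-[P_0])$, as required.
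\end{IEEEproof}

\begin{theorem}
\label{vector}
Let $n\ge18pk$, and suppose that $p\nmid k$ or $p\mid n$. Then $K(n,k)$ has a linear code over $\F_p$ of rate exactly $a$.
\end{theorem}
\begin{IEEEproof}
By hypothesis there is an integer $c$ with $cp\equiv n\pmod k$. Let $W$ have basis $e_j$, $j\in\Z/3k\Z$. Put $E_j=e_j\otimes e_j^*$, and let $U_j$ be the span of $e_j,e_{j+1},e_{j+2}$. The residue of $j$ modulo $k$ is well defined. Lemma \ref{move} gives a list $L_j$ of $6pk$ frames of $U_j$ with content $cpj\,([E_{j+1}]-[E_j])$.

Fix $b\in\{0,1,2\}$. The space $W$ is the direct sum of the $U_j$ with $j\equiv b\pmod 3$. Extend each idempotent on such a $U_j$ by zero on the other summands. For each $i$, the union of the $i$-th frames of these lists $L_j$ is a frame of $W$. So these $k$ lists merge into a single list of $6pk$ frames of $W$, and their contents add.

The three values of $b$ together give $18pk$ frames with content
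\[
cp\sum_j j\,\bigl([E_{j+1}]-[E_j]\bigr)=-cp\sum_j[E_j].
\]
Append $n-18pk$ copies of the frame $\{E_j\}$. We now have $n$ frames with content $(n-cp)\sum_j[E_j]=0$, and Lemma \ref{frames} applies.
\end{IEEEproof}

\subsection{Combining the codes}
Fix $k$. For $n\ge k$ put
\[
\gamma(n)=\frac{k\binom nk}{\beta(K(n,k))}.
\]
Then $\beta(K(n,k))=an/\gamma(n)$. In particular $\gamma(n)\le n$, with equality exactly when $\beta(K(n,k))=a$. The next lemma adds the codewords of two subproblems that know each other's messages, a standard step \cite{AK}. The two codes may come from different characteristics, so the result need not be linear.

\begin{lemma}
\label{add}
The function $\gamma$ is nondecreasing, and $\gamma(n_1+n_2)\ge\gamma(n_1)+\gamma(n_2)$ for $n_1,n_2\ge k$.
\end{lemma}
\begin{IEEEproof}
Let $n=n_1+n_2$ and $0<\epsilon<1$. For large $l$, each $K(n_i,k)$ has a binary code of length $l$ with message length at least $(1-\epsilon)l/\beta(K(n_i,k))$. This code delivers at least $(1-\epsilon)l\gamma(n_i)/k$ message bits in total.

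Partition $[n]$ into sets $X_1,X_2$ of sizes $n_1,n_2$. Apply the $i$-th code to new bits of the messages $x_S$ with $S\subseteq X_i$, and broadcast the sum of the two codewords modulo $2$. A receiver $S\subseteq X_1$ knows every $x_T$ with $T\subseteq X_2$. It can therefore remove the second codeword and decode. The same holds with the roles exchanged.

Using every such partition once gives all messages the same length, and shows that $\gamma(n)\ge(1-\epsilon)(\gamma(n_1)+\gamma(n_2))$. The same scheme without the second code shows that $\gamma(n)\ge\gamma(n_1)$ for every $n\ge n_1$.
\end{IEEEproof}

Parts (ii) and (iii) of the next theorem use two results on primes. Every sufficiently large odd $R$ is a sum of three primes, each within $R^{0.6}$ of $R/3$ \cite{MMS}. For every sufficiently large $r$, the interval $[r-r^{0.525},r]$ contains a prime \cite{BHP}.

\begin{theorem}
\label{main}
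The broadcast rate of the Kneser graph satisfies the following.
\begin{enumerate}
\item[(i)] If $n\ge92k$, then $\beta(K(n,k))=\binom{n-1}{k-1}$.
\item[(ii)] There is an absolute constant $k_0$ such that the same holds for all $k\ge k_0$ and $n\ge13k$.
\item[(iii)] For all $n\ge2k$, with an absolute implied constant,
\[
\beta(K(n,k))=\bigl(1+O(n^{-0.475})\bigr)\binom{n-1}{k-1}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) If $k$ is odd or $n$ is even, apply Theorem \ref{vector} with $p=2$. Otherwise $k\ge2$ and $n$ is odd. Put $n_2=54k+3$ and $n_1=n-n_2$. Then $n_1$ is even and $n_1\ge38k-3\ge36k$. Theorem \ref{vector} gives $\gamma(n_1)=n_1$ with $p=2$, and $\gamma(n_2)=n_2$ with $p=3$. Lemma \ref{add} gives $\gamma(n)=n$.

(ii) By Theorem \ref{scalar}, $\gamma(2k+p)=2k+p$ for every prime $p\ge k$. By Lemma \ref{add}, it suffices to write $n$ as a sum of numbers of this form. If $n$ is odd, put $R=n-6k$. If $n$ is even, choose an odd prime $p_0\in[k,1.5k]$ and put $R=n-(2k+p_0)-6k$. In both cases $R$ is odd and $R\ge3.5k$. For large $k$ we can write $R=p_1+p_2+p_3$ with primes $p_i\ge R/3.5\ge k$. This gives the required sum.

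(iii) We may assume that $n$ is large, and we must show that $\gamma(n)\ge n-O(n^{0.525})$. Let $r=n-2k$. If $r\le n^{0.525}$, then $\gamma(n)\ge\gamma(2k)=2k=n-r$. Otherwise choose a prime $p\in[r-r^{0.525},r]$, so that $p\ge n^{0.525}/2$. Lemma \ref{add} and Theorem \ref{scalar}, with $Q=p$, give
\[
\gamma(n)\ge\gamma(2k+p)\ge\frac{2k+p}{1+e^{-p^2/n}}\ge\frac{n-n^{0.525}}{1+e^{-n^{0.05}/4}} .
\]
The last expression is $n-O(n^{0.525})$.
\end{IEEEproof}

\begin{remark*}
Part (iii) includes the range $2k<n<3k$, where $K(n,k)$ is triangle-free and clique covers have rate at least $N/2$. By the duality between index codes and storage codes \cite{Maz}, these graphs have storage capacity $(1-k/n-o(1))N$ as $n\to\infty$.
\end{remark*}

\section{The Broadcast Rate of Hamming Distance Graphs}
\label{sec4}
For $1\le d\le m$, let $H(m,d)$ be the graph on $\{0,1\}^m$ in which two words are adjacent if their Hamming distance is at least $d$. Put $\rho=\lfloor(d-1)/2\rfloor$, $r=m-d$, and
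\[
V=\begin{cases}\sum_{i\le\rho}\binom mi,& d\text{ odd},\\[2pt] 2\sum_{i\le\rho}\binom{m-1}i,& d\text{ even}.\end{cases}
\]
There is an independent set of size $V$. For odd $d$ it is a ball of radius $\rho$. For even $d$ it is such a ball in the first $m-1$ coordinates, with the last coordinate free. Hence $\beta(H(m,d))\ge V$.

The best fractional clique cover has rate $2^m/A(m,d)$, where $A(m,d)$ is the size of the largest code of minimum distance at least $d$. For odd $d$, this equals $V$ exactly when a perfect code exists. The repetition code is perfect for $m=d$, and we again perturb this case $p$-adically.

\begin{lemma}
\label{hamming}
Let $Q=p^s$ with $0\le s\le\nu_p(r/4)$, and let $\theta=\rho/(\rho+r+2)$. Then $H(m,d)$ has a scalar code over $\F_p$ of length at most $(1+2\theta^Q)V$. If $Q>\rho$, it has one of length $V$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $d=2\rho+1$. Append a parity bit to each word $u$, and write the result as $\hat u\in\{\pm1\}^{m+1}$. Two extended words differ in an even number $2h$ of places. Distinct words are non-adjacent exactly when $1\le h\le\rho$. So the integer matrix $M(u,v)=\binom{\rho-h}{\rho}$ fits $H(m,d)$.

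Let $y=\sum_i\hat u_i\hat v_i=2\rho+2+r-4h$, and put
\[
z=\frac y4+\frac{\rho-1}2=\rho-h+\frac r4 .
\]
This number is $p$-integral.  Vandermonde's identity and Lemma \ref{binom} give
\begin{equation}
\label{split}
M(u,v)\equiv\binom z\rho+\sum_{j=Q}^{\rho}\binom{-r/4}{j}\binom z{\rho-j}\pmod p .
\end{equation}
Both $\binom z\rho$ and the sum are $p$-integral matrices, so it suffices to bound their rational ranks.

We have
\[
\binom z\rho=\frac1{\rho!}\prod_{i=0}^{\rho-1}\Bigl(\frac y4+\frac{\rho-1}2-i\Bigr).
\]
The shifts in this product are symmetric about $0$. Hence it contains only powers $y^e$ with $e\le\rho$ and $e\equiv\rho\pmod2$. Since $(\hat u_i\hat v_i)^2=1$, the matrix $y^e$ is a combination of the rank-one matrices $\prod_{i\in X}\hat u_i\hat v_i$ with $|X|\le e$ and $|X|\equiv e\pmod 2$. So $\binom z\rho$ has rank at most
\[
\binom{m+1}\rho+\binom{m+1}{\rho-2}+\dots=\sum_{i\le\rho}\binom mi=V .
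\]

The sum in (\ref{split}) is empty if $Q>\rho$. Otherwise it is a polynomial in $y$ of degree at most $\rho-Q$, and its rank is at most
\[
\sum_{j\le\rho-Q}\binom{m+1}j\le2\sum_{j\le\rho-Q}\binom mj\le2\theta^QV .
\]
The last step uses $\binom m{j-1}\le\theta\binom mj$ for $1\le j\le\rho$.

Now let $d$ be even. Deleting the last coordinate shows that the words of each parity induce a copy of $H(m-1,d-1)$. This graph has the same $\rho$ and $r$. Coding the two copies separately proves the claim.
\end{IEEEproof}

\begin{theorem}
\label{hammingthm}
The broadcast rate of $H(m,d)$ satisfies the following.
\begin{enumerate}
\item[(i)] If $m-d$ does not divide $4\lcm(1,\dots,\rho)$, then $\beta(H(m,d))=V$, and a scalar code over a prime field attains this rate.
\item[(ii)] For fixed $\epsilon>0$ and all $d\le(1-\epsilon)m$,
\[
\beta(H(m,d))=\bigl(1+O_\epsilon(m^{-\epsilon/2})\bigr)V .
\]
\end{enumerate}
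\end{theorem}
\begin{IEEEproof}
(i) There is a prime $p$ with $\nu_p(r/4)>\nu_p(\lcm(1,\dots,\rho))$; any prime will do if $r=0$. So Lemma \ref{hamming} applies with some $Q>\rho$.

(ii) We may assume that $r>4$. Let $Q$ be the largest prime power allowed in Lemma \ref{hamming}, over all primes. Then $r$ divides $4\lcm(1,\dots,Q)$. Since $\lcm(1,\dots,Q)<3^Q$ \cite{Han}, we get $Q\ge\log_3(r/4)$. Also $1-\theta\ge(r+2)/(m+2)\ge\epsilon$. Therefore
\[
\theta^Q\le e^{-\epsilon Q}\le(r/4)^{-\epsilon/2}\le(\epsilon m/4)^{-\epsilon/2},
\]
and Lemma \ref{hamming} completes the proof.
\end{IEEEproof}

\begin{remark*}
Part (i) also covers distances proportional to $m$. Let $p$ be a large prime, $d=\lceil3p/2\rceil$ and $m=d+p$. The Plotkin bound gives $A(m,d)\le2d/(2d-m)\le6$. So clique covers have rate at least $N/6$, while the exact rate is $V\le N^{0.89}$. By Haemers' bound \cite{Hae}, the Shannon capacity of $H(m,d)$ also equals $V$ under the hypothesis of (i).
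\end{remark*}

\section{Equality in the Product Bound for Complementary Graphs}
\label{sec5}
We now return to (\ref{product}). We first show that the dependence of our Kneser codes on the characteristic is inherent.

\begin{lemma}
\label{converse}
Let $n\ge2k$.
\begin{enumerate}
\item[(i)] If $p\mid k$ and $p\nmid n$, then $\lambda_p(K(n,k))\ge an/(n-1)$.
\item[(ii)] If $n<3k$ and $p\nmid n-2k$, then $\lambda_p(K(n,k))\ge a+1/(an+1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take a linear code as in Lemma \ref{linear}, and put $P_S=B_SD_S$. These are $l\times l$ idempotents of rank $t$, and $P_SP_T=0$ whenever $S$ and $T$ are distinct and intersect. So for each $i\in[n]$, the matrix $R_i=I-\sum_{S\ni i}P_S$ is an idempotent of rank $l-at$. The matrix
\[
R=\sum_{i=1}^nR_i=nI-k\sum_SP_S
\]
therefore has rank at most $n(l-at)$.

(i) Here $R=nI$ is invertible. So $l\le n(l-at)$, which is the claim.

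(ii) Let $S$ and $T$ be disjoint. Every other $k$-set $C$ meets $S$ or $T$, so $P_SP_CP_T=0$. It follows that $P_SRP_T=(n-2k)P_SP_T$. Hence $P_SP_T$ has rank at most $n(l-at)$. Now fix $S$ and a point $i\notin S$. Then
\[
P_S=P_SR_i+\sum_{T\ni i}P_SP_T .
\]
The sum has $a$ terms, and those with $T\cap S\neq\emptyset$ vanish. Taking ranks gives $t\le(1+an)(l-at)$.
\end{IEEEproof}

\begin{theorem}
\label{equality}
The product bound is attained as follows.
\begin{enumerate}
\item[(i)] Let $n\ge18pk$. Then $K(n,k)$ satisfies (\ref{product}) with equality if and only if $p\nmid k$ or $p\mid n$.
\item[(ii)] Let $n\ge2k$. If a power $p^s\ge k$ divides $n-2k$, then $K(n,k)$ satisfies (\ref{product}) with equality.
\item[(iii)] If $p^s>\rho$ for some $0\le s\le\nu_p((m-d)/4)$, then $\lambda_p(H(m,d))=V$ and $\lambda_p(\overline{H(m,d)})=2^m/V$.
\item[(iv)] If $n\ge92k$, then $\beta(K(n,k))\,\beta(\overline{K(n,k)})=\binom nk$.
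\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{complement}, equality holds for $K(n,k)$ exactly when its own rate is $a$. So (i) follows from Theorem \ref{vector} and Lemma \ref{converse}(i), part (ii) from Theorem \ref{scalar}, and part (iv) from Theorem \ref{main}.

For (iii), Lemma \ref{hamming} gives $\lambda_p(H(m,d))=V$. Then (\ref{product}) gives $\lambda_p(\overline{H(m,d)})\ge2^m/V$. The $2^m$ translates of an independent set of size $V$, each with weight $1/V$, form a fractional colouring of $H(m,d)$. The reverse inequality follows from (\ref{sandwich}).
\end{IEEEproof}

\begin{remark*}
Every rational $x\ge36$ can be written as $n/k$ with $n$ even. By (i), it is then the broadcast rate of a graph that meets (\ref{product}) with equality over $\F_2$. In contrast, Lemma \ref{converse}(ii) shows that the graphs $K(2k+1,k)$ with $k\ge2$ meet it for no prime $p$.
\end{remark*}

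Finally, we determine how small the linear rate of the complement can be, per vertex, given the linear rate of the graph. A graph of rate less than $2$ is complete, so only rates $x\ge2$ are of interest.

\begin{theorem}
\label{tradeoff}
For every prime $p$ and every real $x\ge2$,
\[
\inf\left\{\frac{\lambda_p(\overline G)}{|V(G)|}\ :\ \lambda_p(G)\le x\right\}=\frac1x .
\]
\end{theorem}
\begin{IEEEproof}
The lower bound is (\ref{product}). For $x=2$ it is attained by two isolated vertices.

Let $x>2$. Put $Q=p^s$, $k=\lceil Q/(x-2)\rceil$ and $n=2k+Q$, and let $G=\overline{K(n,k)}$. By Lemma \ref{complement}, $\lambda_p(G)=n/k\le x$. By Theorem \ref{scalar},
\[
\frac{\lambda_p(\overline G)}{|V(G)|}\le\bigl(1+e^{-Q^2/n}\bigr)\frac kn .
\]
As $s\to\infty$, we have $k/n\to1/x$ and $Q^2/n\to\infty$.
\end{IEEEproof}

\section{Discussion}
\label{discussion}
In the stated ranges, index codes on Kneser and Hamming distance graphs reach the independence number even when no partition or perfect code exists. This gives equality in the product bound at non-integer rates, and shows that the bound is the exact asymptotic trade-off for linear codes.

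Several cases remain open. We do not know the least $C$ such that $\beta(K(n,k))=\binom{n-1}{k-1}$ for all $n\ge Ck$. Some restriction is needed, since the Petersen graph $K(5,2)$ has broadcast rate $5$ and not $4$ \cite{BKL}. We have not found the exact rate of $H(m,d)$ in general when $m-d$ divides $4\lcm(1,\dots,\rho)$. For $\overline{H(m,d)}$, our exact result concerns linear codes in the characteristics of Theorem \ref{equality}(iii), and nonlinear codes might do better. It would also be interesting to treat the generalized Kneser graphs, in which two $k$-sets are adjacent when their intersection is below a given size.

\end{document}
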